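# Deterministic MDPs with Adversarial Rewards: Near-Optimal Bandit Regret on Every Segmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent moves through a deterministic Markov decision process with $n$ states and $A$ actions. An oblivious adversary sets the rewards, and the agent sees only those it collects. We let the competitor cut time into arbitrary segments $I_1,\dots,I_m$ and use the best deterministic policy on each. We give a polynomial-time algorithm, *Caravan*, whose regret with high probability is
$$\tilde O\Big(\sum_{i=1}^m \big((dn)^{1/3}|I_i|^{2/3}+\sqrt{nAL|I_i|}\,\big)\Big)$$
on all segmentations simultaneously. Here $d$ is the time needed to join a given trajectory, and $L$ bounds the competitor's cycle length. For $6\log_2 n\le d\le n$ we prove a lower bound that matches on every segmentation up to logarithmic factors, even for agents that are told the segmentation.

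## 1 INTRODUCTION

A model of sequential decision making is fixed by four choices: how rewards are generated, what the agent sees, how its actions change its state, and whom it competes with. Arora et al. (2012a) studied adversarial rewards, bandit feedback, and a state that evolves in a *deterministic Markov decision process* (DMDP). Their competitor is one deterministic policy whose cycle has length at most $L$. Over $T$ rounds, their algorithm MarcoPolo has expected regret $O(L^2(nA)^{3/2}T^{3/4}\sqrt{\log T})$. Later work lowered the exponent to $2/3$ and showed that it can go no lower.

We keep the first three choices and strengthen the fourth. When rewards change arbitrarily, every single policy may be poor. A delivery route can be the best one for months, useless during a week of road works, and then the best one again. A competitor that is allowed to change routes is a more demanding standard.

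A *segmentation* $\mathcal I$ is a partition of $\{1,\dots,T\}$ into intervals. Let $V(I)$ be the reward of the best policy on the interval $I$ (Sec. 2 gives the exact definition), and let $(s_t,a_t)$ be the agent's trajectory. We define
$$\mathrm{Regret}(\mathcal I)=\sum_{I\in\mathcal I}V(I)-\sum_{t=1}^T r_t(s_t,a_t).$$
Our bounds are stated in terms of
$$\varphi(\ell)=\min\Big\{\ell,\ (dn)^{1/3}\ell^{2/3}+\sqrt{nAL\ell}\Big\}.$$

Our main result (Theorem 2) is that, with probability at least $1-1/T$, Caravan satisfies
$$\mathrm{Regret}(\mathcal I)\le \mathrm{polylog}(T)\sum_{I\in\mathcal I}\varphi(|I|)\qquad\text{for every }\mathcal I .$$
It is told neither the number of segments nor their lengths. For a single segment the bound is $\tilde O(nT^{2/3}+n\sqrt{AT})$ on every strongly connected DMDP, compared with the $\tilde O(n^3AT^{2/3})$ of Dekel and Hazan (2013). For $m$ segments it is at most $\tilde O((dnm)^{1/3}T^{2/3}+\sqrt{nALmT})$, and it can be much smaller. Theorem 5 shows that both terms of $\varphi$ are necessary.

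The idea is as follows. A slow learner, the *guide*, proposes a route. Faster learners, the *scouts*, occasionally leave that route and measure whether doing so pays. A scout that makes a profit reinvests it in nearby rounds. Through repeated reinvestment, one lucky observation lets it follow a short burst of changes. Once the scouts have earned enough to pay for two faster guides, the algorithm splits the time interval in half and recurses.

### 1.1 RELATED WORK

Dekel and Hazan (2013) obtained the rate $T^{2/3}$ against one policy and removed the restrictions on the graph. (The dependence on $n$ and $A$ quoted above is as tabulated by Dai et al. (2022).) Dekel et al. (2014) proved this exponent optimal through bandits with switching costs, and Gan (2026) determined the logarithmic factor for that bandit problem. Chandrasekaran and Tewari (2021) treat communicating MDPs with full information. For stochastic communicating MDPs with diameter $D$ and a state in which the agent can wait, Dai et al. (2022) obtain bandit regret $\tilde O(A^{1/3}(nDT)^{2/3})$ in exponential time. All of these results use a fixed competitor. Zhao et al. (2022) allow changing policies, but their infinite-horizon result needs full information and uniform mixing.

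Changing competitors are better understood when there is no state. Auer et al. (2002) handle a known number of segments, and Arora et al. (2012b) extend this by mini-batching to adversaries with bounded memory. Against an adaptive adversary, one cannot adapt optimally to the number of segments (Marinov and Zimmert, 2021). With full information, one can adapt to every segmentation (Daniely et al., 2015; Pasteris et al., 2024).

The closest work in technique is Zhang (2026). For $A$-armed bandits with an oblivious adversary, it obtains expected regret $\tilde O(\sqrt{mAT})$ for all $m$ at once. We borrow its architecture: a main learner is challenged on dyadic intervals, the two roles are separated at random, and the challengers' gains pay for a faster main learner. There, a single global rate is raised, and the bound depends only on $m$. The recursive splitting and the local reinvestment analyzed in Lemma 4 are what give a bound in terms of the individual segment lengths. We also need a base learner that accounts for travel and for timing.

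The other ingredients are standard. Random tests at many scales appear in Auer et al. (2019) and Wei and Luo (2021), and our alarm rule is that of Page (1954). The base learner combines phase-indexed flows (Arora et al., 2012a; Dekel and Hazan, 2013), entropic updates of occupancy measures (Zimin and Neu, 2013), fixed share (Herbster and Warmuth, 1998), and a variant of implicit exploration (Kocák et al., 2014; Neu, 2015).

## 2 PRELIMINARIES

The DMDP has a set $\mathcal S$ of $n$ states, $A\ge2$ actions, and a known transition function $f$. We call a state-action pair $e=(s,a)$ an *edge* from $s$ to $f(e)$. The rewards $r_t(e)\in[0,1]$ are fixed before play begins. As in Arora et al. (2012a), we take the graph to be strongly connected.

Let $p$ be the period of the graph. The states split into $p$ cyclic classes, and the initial state determines the class $\mathcal S_t$ occupied on round $t$. If $p=1$, then $\mathcal S_t=\mathcal S$. A *walk* is a sequence of consecutive edges in which $e_t$ leaves a state of $\mathcal S_t$.

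**Assumption 1.** *For every $t$, every $s\in\mathcal S_t$ and every $s'\in\mathcal S_{t+d}$, some sequence of exactly $d\ge1$ actions leads from $s$ to $s'$.*

This assumption only names a parameter. By Wielandt's bound on primitive matrices, every strongly connected graph satisfies it with some $d=O(n^2)$. If it holds for $d$, it holds for all larger integers. The corresponding assumption of Arora et al. (2012a) implies it with their constant doubled.

Fix $L$ such that the graph has a closed path of length at most $L$. We let $V(I)$ be the largest reward collected during $I$ by a deterministic policy that starts anywhere in $\mathcal S_{\min I}$ and eventually repeats a closed path of length at most $L$. The choice $L=n$ covers all deterministic policies. The competitor chooses its starting state on each segment, so our upper bound also holds against competitors that must travel between segments.

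A *cycle* is a walk $(c_t)$ with $c_{t+k}=c_t$ for some $k\le L$. Necessarily $p$ divides $k$. A policy agrees with a cycle on all but its first $n$ rounds. Replacing it by that cycle changes its reward on $I$ by at most $\min\{n,|I|\}\le\varphi(|I|)$.

The function $\varphi$ is increasing and subadditive, and $\varphi(\ell)/\sqrt\ell$ is nondecreasing. We may assume $T=2^H$ with $H\ge1$, since appending a segment of zero rewards at most doubles $\sum_I\varphi(|I|)$. We may also assume $\varphi(T)<T$, since otherwise the upper bound is trivial. Then $dn\le T$ and $nAL\le T$. Throughout, $\Lambda=10H$.

### 2.1 COUNTING THE SEGMENTS IS TOO COARSE

Fix the DMDP, and consider one long segment followed by $\sqrt T$ segments of length $T^{1/4}$. Then $\sum_I\varphi(|I|)=O(T^{2/3})$, the same order as for a single policy. A bound based on the number of segments gives $m^{1/3}T^{2/3}\approx T^{5/6}$. This exceeds the total length $T^{3/4}$ of the short segments, so an agent could meet it while ignoring them.

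One might instead ask for small regret on each interval separately, but bandit feedback makes that impossible (Daniely et al., 2015). We therefore have to bound the sum directly.

## 3 SOLUTION FOR A FIXED TIME SCALE

We first build a learner with a fixed accuracy $\varepsilon\in(0,1]$ and an integer block length $\tau\ge\max\{AL,d/\varepsilon\}$. It is *called* on disjoint blocks of $\tau$ consecutive rounds. Each call comes with a *reference walk* $\beta$ on the block. The blocks and reference walks may be chosen adaptively, provided they are fixed before the call. The learner returns a random walk $(e_t)$, its *plan*. The agent can join the plan within $d$ rounds, so the learner sees the plan's rewards on the remaining rounds. Put $\ell_t=0$ on the first $d$ rounds of the block and $\ell_t=1-r_t$ on the others.

The learner keeps a probability vector $w$. Coordinate $0$ stands for the reference walk. The other coordinates are triples $(k,j,e)$, where $k\le L$ is a multiple of $p$, $j\in\mathbb Z_k$, and $e$ leaves a state of $\mathcal S_j$. Let $\mathcal X$ be the polytope of probability vectors satisfying
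$$\sum_{e:f(e)=s}w_{(k,j,e)}=\sum_a w_{(k,j+1,(s,a))}\qquad\text{for all }k,\ j,\ s\in\mathcal S_{j+1}.\tag{1}$$
A cycle $c$ of period $k$ corresponds to the point $w^c\in\mathcal X$ with mass $1/k$ on each $(k,j,c_j)$. The reference walk corresponds to the unit vector $w^\beta$ on coordinate $0$.

We need a point $w^\circ\in\mathcal X$ with no small coordinates. Given $(k,j,e)$, Assumption 1 extends $e$ to a closed walk whose length is a multiple of $k$ and at most $d+k\le2T$. Spreading unit mass over its steps gives a point of $\mathcal X$. Let $w^\circ$ be the average of these points and $w^\beta$. There are at most $2T^2$ of them, so every coordinate of $w^\circ$ is at least $1/(4T^3)$.

For a round $t$ in the current block, define
$$x_t(e)=w_0\mathbf 1\{\beta_t=e\}+\sum_k k\,w_{(k,\,t\bmod k,\,e)},\qquad x_t(s)=\sum_a x_t(s,a),\qquad \mu_t(a|s)=\frac{x_t(s,a)}{x_t(s)}.$$
The plan starts at a state drawn from $x_t$ and then draws its actions from $\mu_t$. By Eq. (1), each $x_t$ is a probability distribution and $\Pr(e_t=e)=x_t(e)$ throughout the block. With $\gamma=\varepsilon/n$, the loss estimates are
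$$\hat\ell_t(s,a)=\frac{\ell_t(s,a)\mathbf 1\{e_t=(s,a)\}}{(x_t(s)+\gamma)\mu_t(a|s)+\gamma/A},\qquad \hat g_0=\sum_t\hat\ell_t(\beta_t),\qquad \hat g_{(k,j,e)}=k\!\!\sum_{t\equiv j\ (\mathrm{mod}\ k)}\!\!\hat\ell_t(e),\tag{2}$$
where the sums run over the block. The denominator has two offsets because the plan's states can be correlated across the whole block, whereas its actions are drawn afresh each round. Treating the two separately keeps $A$ out of the $\ell^{2/3}$ term.

---
**Algorithm 1**: Fixed time scale

**input:** $\varepsilon,\tau$
**initialize:** $w\leftarrow w^\circ$, $\eta\leftarrow\gamma/\tau$
**on each call**
&emsp;draw a plan from $w$ and observe its rewards after the first $d$ rounds
&emsp;compute $\hat g$ by Eq. (2)
&emsp;$w'\leftarrow\arg\min_{y\in\mathcal X}\ \eta\, y\cdot\hat g+\mathrm{KL}(y\|w)$
&emsp;$w\leftarrow (Tw'+w^\circ)/(T+1)$

---

A *run* is a sequence of consecutive calls. We identify a run $\rho$ with its set of rounds.

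**Theorem 1.** *Fix edges $c_1,\dots,c_T$, with $c_t$ leaving $\mathcal S_t$. With probability at least $1-5T^2e^{-\Lambda}$, every run $\rho$ satisfies*
$$\sum_{t\in\rho}\big(r_t(z_t)-r_t(e_t)\big)\le 8\varepsilon|\rho|+4\Lambda n\tau/\varepsilon$$
*for $z=\beta$, and also for $z=c$ if $c$ agrees with a single cycle on $\rho$.*

*Proof.* For one call, $w^z\cdot\hat g=\sum_t\hat\ell_t(z_t)$ and $w\cdot\hat g=\sum_tx_t\cdot\hat\ell_t$. Define
$$Y=\sum_t\ell_t(e_t)-w\cdot\hat g+\frac1\eta\sum_iw_i\big(e^{-\eta\hat g_i}-1+\eta\hat g_i\big).$$
The point $w'$ is the projection of $(w_ie^{-\eta\hat g_i})_i$ onto $\mathcal X$ in unnormalized relative entropy. The Pythagorean inequality for this projection gives
$$\sum_t\big(\ell_t(e_t)-\hat\ell_t(z_t)\big)\le Y+\frac{\mathrm{KL}(w^z\|w)-\mathrm{KL}(w^z\|w')}{\eta}.$$
Mixing with $w^\circ$ increases the divergence by at most $1/T$ and keeps all weights above $1/(8T^4)$. Since $\ln(8T^4)+2\le\Lambda$, summing over the run yields
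$$\sum_{t\in\rho}\big(\ell_t(e_t)-\hat\ell_t(z_t)\big)\le\sum_{\text{calls in }\rho}Y+\Lambda\tau/\gamma.\tag{3}$$

We next bound $Y$. We have $0\le w\cdot\hat g\le\sum_t\ell_t(e_t)$, and $0\le e^{-y}-1+y\le\min\{y,y^2/2\}$ for $y\ge0$. Hence $Y\in[0,\tau]$. Conditionally on the start of the call,
$$\mathbb E\big[\ell_t(e_t)-x_t\cdot\hat\ell_t\big]\le\sum_{s,a}\big(\gamma\mu_t(a|s)+\gamma/A\big)\le2\varepsilon .$$
For $t'<t$ and $e=(s,a)$, we have $\Pr(e_{t'}=e',\,e_t=e)\le x_{t'}(e')\mu_t(a|s)$. Therefore
$$\mathbb E\,\hat\ell_t(e)^2\le\frac1{x_t(e)},\qquad \mathbb E\,\hat\ell_{t'}(e')\hat\ell_t(e)\le\frac1{x_t(s)}.$$
At most $\tau/k$ earlier rounds of the block are congruent to $t$ modulo $k$, so
$$\mathbb E\,\hat g_{(k,j,e)}^2\le k\sum_{t\equiv j}\Big(\frac L{x_t(e)}+\frac{2\tau}{x_t(s)}\Big).$$
The same bound holds for $\hat g_0$, with $k=1$ and $e=\beta_t$. Weighting by $w$ gives
$$\mathbb E\sum_iw_i\hat g_i^2\le\sum_t\sum_{e=(s,a)}x_t(e)\Big(\frac L{x_t(e)}+\frac{2\tau}{x_t(s)}\Big)\le\tau(nAL+2n\tau)\le3n\tau^2 .$$
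Thus $\mathbb EY\le3.5\,\varepsilon\tau$. By Lemma 6(b) in Appendix A, except with probability $e^{-\Lambda}$,
$$\sum_{\text{calls in }\rho}Y\le7\varepsilon|\rho|+\Lambda\tau.\tag{4}$$

Finally, we compare $\hat\ell_t(z_t)$ with $\ell_t(z_t)$. For $\ell\in[0,1]$ and $\lambda,q>0$,
$$\exp\big(\lambda\ell/(q+\lambda)\big)\le1+\lambda\ell/q,\tag{5}$$
because $y/(1+y)\le\ln(1+y)$. Write $z_t=(s,a)$ and let
$$y_t=\ell_t(z_t)\,\mathbf 1\{\text{the plan is at }s\text{ on round }t\}/(x_t(s)+\gamma).$$
Condition on the plan up to its state on round $t$. Eq. (5) with $\lambda=\gamma/A$ gives $\mathbb E\exp\big(\frac\gamma A(\hat\ell_t(z_t)-y_t)\big)\le1$. Now condition only on the start of the call. Jensen's inequality and Eq. (5) with $\lambda=\gamma$ give
$$\mathbb E\exp\Big(\frac\gamma\tau\sum_ty_t\Big)\le\frac1\tau\sum_t\big(1+\gamma\ell_t(z_t)\big)\le\exp\Big(\frac\gamma\tau\sum_t\ell_t(z_t)\Big).$$
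We apply Lemma 6(a) round by round to the first inequality and call by call to the second. Except with probability $2e^{-\Lambda}$,
$$\sum_{t\in\rho}\big(\hat\ell_t(z_t)-\ell_t(z_t)\big)\le\Lambda(A+\tau)/\gamma\le2\Lambda\tau/\gamma.\tag{6}$$

Add Eqs. (3), (4) and (6). The first $d$ rounds of the blocks contribute at most a further $d|\rho|/\tau\le\varepsilon|\rho|$. A union bound over the two choices of $z$ and over the indices of the first and last call finishes the proof. Calls that never occur contribute zero to each sum. $\square$

Each update is a convex program in $O(nAL^2)$ variables, and it need not be solved exactly. A point of $\mathcal X$ within $T^{-5}/16$ of $w'$ in each coordinate adds at most another $1/T$ to the divergence, which Eq. (3) allows for.

## 4 SOLUTION TO THE GENERAL PROBLEM

If we knew that all segments had length $2^h$, we could tune Algorithm 1 as follows. Let $\varphi_h=\varphi(2^h)$, and let $h_0\ge1$ be the least $h$ with $\varphi_h<2^h$. For $h\ge h_0$, put $\varepsilon_h=\varphi_h/2^h$, and let $\tau_h$ be the least power of two that is at least $\varphi_h^2/(n2^h)$. Then $\tau_h$ is nondecreasing in $h$, and
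$$2\le AL\le\tau_h\le2^h,\qquad d\le\varepsilon_h\tau_h,\qquad n\tau_h/\varepsilon_h\le2\varphi_h.\tag{7}$$
The bound of Theorem 1 becomes $8(\varepsilon_h|\rho|+\Lambda\varphi_h)$, which is $O(\Lambda\varphi_h)$ per segment. The difficulty is that a fast learner pays $\varepsilon_h$ per round whether or not it is needed.

A *node of level $h$* is a dyadic interval $\{i2^h+1,\dots,(i+1)2^h\}$, and its two halves are its children. An *$h$-block* is a dyadic interval of length $\tau_h$. Caravan works in *stages*, each attached to a node $u$ of some level $g\ge h_0$. A stage starts a fresh copy of Algorithm 1, with parameters $(\varepsilon_h,\tau_h)$, for each $h_0\le h\le g$. Copy $g$ is the *guide*, and its reference walk is arbitrary. The other copies are the *scouts*, and their reference walk $\beta$ is the guide's plan.

**Sharing the rounds.** Each $g$-block receives an independent uniform *owner* in $\{1,\dots,H\}$. If the owner is $h\in[h_0,g]$, each $h$-block inside it receives a fair coin $\xi\in\{0,1\}$. A round is *given to $h$* if its owner is $h$ and its coin is $1$.

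**Activating a scout.** Fix a scout $h$. For each node $v\subseteq u$ of level at least $h$, put $\sigma(v)=\sqrt{|v|/2^h}$, so that
$$\varphi_h\,\sigma(v)\le\varphi(|v|).\tag{8}$$
Select each dyadic subinterval of $v$ of length between $\tau_h$ and $2^h$ independently with probability $1/\sigma(v)$. The *schedule* $Q(v)$ is the union of the selected intervals.

The scout raises *alarms*, defined below. A node $v$ is *funded* if $v=u$, or if $v$ is a right child whose left sibling contains at least $\sigma(v)$ of the scout's alarms. An $h$-block owned by $h$ is *active* if

1. it lies in $Q(v)$ for some funded $v$, or
2. the scout has already raised an alarm in the same node of level $h$.

**Raising alarms.** The *score* of an active block is $2\xi-1$ times the reward received in it after its first $d$ rounds. Let $\Gamma=22\Lambda^2$. The scout raises an alarm in an active block if some sequence of consecutive active blocks, ending with this one and starting after the previous alarm, has total score at least $\Gamma\varphi_h$. We write $X_h$ for its number of alarms so far in the stage.

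In the pseudo-code, to *follow* a plan on a block means to execute it, first spending $d$ rounds to join it if necessary.

---
**Algorithm 2**: Caravan

**run** Stage$(\{1,\dots,T\})$

**procedure** Stage$(u)$, where $u$ has level $g$
&emsp;start the guide and the scouts
&emsp;**for** each $g$-block $B$ of $u$ that has not been played
&emsp;&emsp;draw the owner $h$, the coins, and the guide's plan $\beta$ on $B$
&emsp;&emsp;**if** $h_0\le h<g$ **then for** each $h$-block $b$ of $B$
&emsp;&emsp;&emsp;**if** $b$ is active and $\xi=1$, call scout $h$ and follow its plan; **else** follow $\beta$
&emsp;&emsp;&emsp;**if** $b$ is active, record its score and test for an alarm
&emsp;&emsp;**else** follow $\beta$, and update the guide if $B$ is given to $g$
&emsp;&emsp;**if** $\sum_{h'}\varphi_{h'}X_{h'}\ge\varphi_g$
&emsp;&emsp;&emsp;run Stage on each child of $u$ that has unplayed rounds, in order, and **return**

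---

A stage of level $h_0$ has no scouts and never splits. Each round needs at most one update of Algorithm 1, so the total running time is polynomial.

**Theorem 2.** *There is a universal constant $C$ such that, for every strongly connected DMDP satisfying Assumption 1 and every reward sequence, with probability at least $1-1/T$ Caravan satisfies*
$$\mathrm{Regret}(\mathcal I)\le C\log^9(2T)\sum_{I\in\mathcal I}\min\Big\{|I|,\ (dn)^{1/3}|I|^{2/3}+\sqrt{nAL|I|}\Big\}$$
*for all segmentations $\mathcal I$ simultaneously.*

We prepare the proof with some notation and two lemmas. The rewards are fixed, so it suffices to treat one segmentation, namely one that maximizes $\sum_IV(I)$ minus the claimed bound. As explained in Sec. 2, we may replace the competitor by edges $c_t$ that follow one cycle on each segment. From now on, regret is measured against $c$.

The *leaves* are the maximal nodes contained in a segment. A segment contains at most two leaves of each length, so
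$$\sum_{\text{leaves }v}\varphi(|v|)\le\frac{2}{1-2^{-1/2}}\sum_{I\in\mathcal I}\varphi(|I|).\tag{9}$$
Let $\mathcal T$ consist of the leaves and all their ancestors, and put $\Phi(u)=\sum_{v\in\mathcal T,\,v\subseteq u}\varphi(|v|)$.

Fix a stage at a node $u$ of level $g$, and condition on the past. For the analysis, let the stage continue to the end of $u$ without splitting. The rounds $E$ that it really plays form a prefix of this continuation. Put $\Delta_t=r_t(c_t)-r_t(\beta_t)$, with $\Delta_t=0$ before the stage begins. For a set $J$ of rounds, write
$$\Delta(J)=\sum_{t\in J}\Delta_t,\qquad D_h(J)=\sum_{t\in J\text{ given to }h}\Delta_t .$$
For $h<g$, let $F_h$ be the union of the leaves of level $h$ in $u$, and let $F_g=u$. Write $F_h^t=F_h\cap[1,t]$.

We use the following events.

* **(E1)** Theorem 1 holds for the guide and all scouts. The guide's calls are the blocks given to $g$, which are chosen independently of the plans drawn on them.
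* **(E2)** For every sequence $\rho$ of consecutive active blocks of scout $h$, containing $|\rho|$ rounds,
$$\Big|\sum_{b\in\rho}(2\xi_b-1)R_b\Big|\le\sqrt{2\Lambda\tau_h|\rho|}\le\Psi(\rho):=\varepsilon_h|\rho|+\Lambda\varphi_h,$$
where $R_b$ is the reward of $\beta$ on $b$ after the first $d$ rounds.
* **(E3)** Every schedule of scout $h$ satisfies $|Q(v)|\le2\Lambda\sigma(v)2^h$.
* **(E4)** For $h_0\le h\le g$ and every $t$ that ends a $g$-block, $\Delta(F_h^t)\le2H\big(D_h(F_h^t)+\Lambda\varphi_g\big)$.

Each one-sided inequality in (E2)–(E4) fails with probability at most $e^{-\Lambda}$. For (E2), this is Lemma 6(c), and the second inequality follows from AM–GM and Eq. (7). For (E3), $|Q(v)|/2^h$ is at most a sum of independent $[0,1]$ variables with total mean at most $H\sigma(v)$, so Lemma 6(b) applies. For (E4), each round is given to $h$ with probability $1/(2H)$, conditionally on the earlier $g$-blocks and the guide's current plan. Lemma 6(c), applied over $g$-blocks, bounds $\Delta(F_h^t)/(2H)-D_h(F_h^t)$ by $\sqrt{2\Lambda2^g\tau_g}\le\Lambda\varphi_g$.

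For $\rho$ as in (E2), let $Z(\rho)$ be its total score. Let $G(\rho)$ be the reward of the scout's plans minus that of $\beta$, summed over the calls in $\rho$. On one block, $Z-G$ differs from $(2\xi_b-1)R_b$ by at most $d\le\varepsilon_h\tau_h$. Hence (E1) and (E2) give
$$G(\rho)\ge-8\Psi(\rho),\qquad|Z(\rho)-G(\rho)|\le2\Psi(\rho).\tag{10}$$

The first lemma says that alarms correspond to real profit, even after paying for the exploration they trigger.

**Lemma 3.** *On (E1)–(E3), the regret on $E$ is at most*
$$\Delta(E)+3\Lambda^2\varphi_g-10\Lambda^2\sum_h\varphi_hX_h,$$
*where the alarms are counted at the end of $E$.*

*Proof.* Fix a scout $h$, and let $N$ be its number of active rounds. Rule 2 activates at most $2^hX_h$ rounds. Each alarm lies in at most $H$ nodes of level at least $h$, so $\sum\sigma(v)\le HX_h$, where the sum is over funded $v\ne u$. By (E3) and Eq. (8),
$$\varepsilon_hN\le\varphi_h\big(X_h+2\Lambda HX_h+2\Lambda\sigma(u)\big)\le\Lambda^2\varphi_hX_h+2\Lambda\varphi_g .$$

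The active blocks split into $X_h$ sequences that triggered alarms and at most $X_h+1$ other sequences. By Eq. (10), the scout's total gain over $\beta$ is at least
$$\Gamma\varphi_hX_h-8\varepsilon_hN-8(2X_h+1)\Lambda\varphi_h.$$
Joining its plans and rejoining $\beta$ costs at most $2d$ per call, and so at most $2\varepsilon_hN$ in total. Its net gain is therefore at least
$$(\Gamma-10\Lambda^2-16\Lambda)\varphi_hX_h-28\Lambda\varphi_g\ \ge\ 10\Lambda^2\varphi_hX_h-28\Lambda\varphi_g .$$
Sum over the at most $H$ scouts. Joining $\beta$ at the start of each $g$-block costs a further $d2^g/\tau_g\le\varphi_g$, and $28\Lambda H+1\le3\Lambda^2$. $\square$

The second lemma is a converse. If the guide falls far behind on the leaves of level $h$, then scout $h$ raises many alarms, however those leaves are placed.

**Lemma 4.** *For each scout $h$ there is an event (E5), of probability at least $1-Te^{-\Lambda}$, with the following property. On (E1), (E2) and (E5), for every $t$ that ends a $g$-block,*
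$$D_h(F_h^t)\le5H\Gamma\big(\varphi_hX_h(t)+\Lambda^2\Phi(u)\big),$$
*where $X_h(t)$ counts the alarms up to round $t$.*

*Proof.* Scan each leaf of level $h$ from left to right, one $h$-block at a time. Close a *stretch* whenever the sum $D_h$ since the previous cut reaches $4H\Gamma\varphi_h$. A closed stretch has sum at most $4H\Gamma\varphi_h+\tau_h\le5H\Gamma\varphi_h$. It is a disjoint union of at most $2H$ dyadic intervals of length at least $\tau_h$, so one of them has $D_h\ge2\Gamma\varphi_h$. Call the first such interval a *witness*. If $W(t)$ witnesses end by round $t$, and $u$ contains $m_h$ leaves of level $h$, then
$$D_h(F_h^t)\le5H\Gamma\varphi_h\,\big(W(t)+m_h\big).\tag{11}$$

The witnesses are determined by the owners, the coins and the guide's plans. The guide sees only rewards of its own plans, whatever the scouts do. Hence the witnesses are independent of the schedules.

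Call a witness *covered* if all of its blocks owned by $h$ are active. Every covered witness contains an alarm. Indeed, let $\rho$ be its active blocks. The calls in $\rho$ are exactly its blocks given to $h$, and $c$ follows one cycle there. So (E1) gives $G(\rho)\ge2\Gamma\varphi_h-8\Psi(\rho)$. Since $\Psi(\rho)\le2\Lambda\varphi_h$, Eq. (10) gives $Z(\rho)\ge\Gamma\varphi_h$. An alarm is therefore raised in the last block of $\rho$, unless one was raised earlier in $\rho$.

It remains to count the uncovered witnesses. Let $\mathcal U\subseteq\mathcal T$ be the set of nodes $v\subseteq u$ of level at least $h$ that contain a witness. If $\mathcal U$ is empty, Eq. (11) already proves the lemma. For $v\in\mathcal U$, put
$$M(v)=\lceil\Lambda\sigma(v)\rceil,\qquad\bar M(v)=\sum_{v'\in\mathcal U,\ v'\subseteq v}M(v').$$
We define sets of witnesses from the bottom up. If $v$ has level $h$, let $\mathcal C'(v)$ contain all witnesses in $v$. Otherwise let $\mathcal C'(v)$ be the union of the sets $\mathcal C$ of its children. In both cases, $\mathcal C(v)$ is $\mathcal C'(v)$ with its last $2\bar M(v)$ members removed, or all of them if there are fewer. For nodes outside $\mathcal U$, set $\mathcal C=\emptyset$ and $\bar M=0$. The removed witnesses are those that may come too late to fund the next node.

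Let (E5) be the event that, for every $v\in\mathcal U$ with $|\mathcal C(v)|\ge M(v)$, one of the first $M(v)$ members of $\mathcal C(v)$ is selected for $Q(v)$. By independence, this fails for a given $v$ with probability at most $(1-1/\sigma(v))^{M(v)}\le e^{-\Lambda}$.

On (E5), we prove three claims for $v\in\mathcal U$ by induction on the level.

* **(a)** If a member of $\mathcal C'(v)$ is covered, then at most $\bar M(v)-M(v)$ later members of $\mathcal C'(v)$ are uncovered.
* **(b)** If a member of $\mathcal C(v)$ is covered, then $v$ contains at least $\sigma(v)$ alarms.
* **(c)** If $v$ is funded, then at most $\bar M(v)$ members of $\mathcal C(v)$ are uncovered.

At any node, (a) implies the other two claims. For (b), the covered member is followed by at least $2\bar M(v)$ members of $\mathcal C'(v)$. At least $\bar M(v)\ge\sigma(v)$ of these are covered, and each contains its own alarm. For (c), either $|\mathcal C(v)|<M(v)$, or one of its first $M(v)$ members is covered by rule 1 and (a) applies.

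At level $h$, claim (a) follows from rule 2. Now let $v$ have left child $v_1$ and right child $v_2$, so that $\bar M(v)-M(v)=\bar M(v_1)+\bar M(v_2)$. If the covered witness lies in $\mathcal C(v_2)$, use (a) for $v_2$. If it lies in $\mathcal C(v_1)$, then at most $\bar M(v_1)$ later members of $\mathcal C(v_1)$ are uncovered. Moreover, (b) for $v_1$ shows that $v_2$ is funded, so (c) leaves at most $\bar M(v_2)$ members of $\mathcal C(v_2)$ uncovered. This completes the induction.

Every witness either belongs to $\mathcal C(u)$ or was removed at some node. Since $u$ is funded, the number of uncovered witnesses is at most
$$\bar M(u)+2\sum_{v\in\mathcal U}\bar M(v)\le3H\bar M(u).$$
Thus $W(t)\le X_h(t)+3H\bar M(u)$. Eq. (8) gives $\varphi_h\bar M(u)\le2\Lambda\Phi(u)$, and we also have $\varphi_hm_h\le\Phi(u)$. Substitute these into Eq. (11) and use $6H\Lambda+1\le\Lambda^2$. $\square$

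*Proof of Theorem 2.* For one stage and one level, (E1)–(E5) fail with probability at most $10T^2e^{-\Lambda}$. There are fewer than $T$ stages, each with at most $H$ levels. All the events therefore hold with probability at least $1-10T^4e^{-10H}\ge1-1/T$. Assume that they do. The node of any stage is either contained in a leaf or a strict ancestor of a leaf.

Suppose first that $u$, of level $g$, is contained in a leaf. By (E1), $D_g(E)\le8(1+\Lambda)\varphi_g\le9\Lambda\varphi_g$, and then (E4) gives $\Delta(E)\le2\Lambda^2\varphi_g$. We claim that Stage$(u)$, including its recursive calls, has regret at most $5\Lambda^2\varphi_g$. If it does not split, this follows from Lemma 3. If it splits, then $\sum_h\varphi_hX_h\ge\varphi_g$. Lemma 3 and induction on $g$ then bound the regret by
$$5\Lambda^2\varphi_g-10\Lambda^2\varphi_g+2\cdot5\Lambda^2\varphi_{g-1}\le5\Lambda^2\varphi_g .$$
All stages of this kind together contribute at most $5\Lambda^2\sum_{\text{leaves }v}\varphi(|v|)$.

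Suppose next that $u$ is a strict ancestor of a leaf, so that $\varphi_g\le\Phi(u)$. The last $g$-block of $E$ contributes at most $\tau_g\le2\varphi_g$ to $\Delta(E)$. Leaves of level below $h_0$ contribute at most their total length, which is at most $\Phi(u)$. Before the last block the stage had not split, so $\varphi_hX_h<\varphi_g$ for every scout. By (E4) and Lemma 4,
$$\Delta(E)\le3\Phi(u)+\sum_{h=h_0}^{g-1}2H\Big(\Lambda\varphi_g+5H\Gamma\big(\varphi_g+\Lambda^2\Phi(u)\big)\Big)=O\big(H^7\Phi(u)\big).$$
By Lemma 3, the regret on $E$ is also $O(H^7\Phi(u))$.

Each node has at most one stage. Each node lies in at most $H+1$ nodes, and each node of $\mathcal T$ is a union of leaves. Subadditivity therefore gives
$$\sum_{u\in\mathcal T}\Phi(u)\le(H+1)\sum_{v\in\mathcal T}\varphi(|v|)\le(H+1)^2\sum_{\text{leaves }v}\varphi(|v|).$$
Together with Eq. (9), this proves the theorem. $\square$

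## 5 A MATCHING LOWER BOUND

We use three known results.

* **(F1)** (Dekel et al., 2014, Theorem 2.) For $K\ge2$ and $N\ge\max\{K,6\}$, there are random losses $y_1,\dots,y_N\in[0,1]^K$ with the following property. For any bandit player, the expectation of its regret plus its number of switches is at least $K^{1/3}N^{2/3}/(100\log_2N)$. The first round counts as a switch.
* **(F2)** (Auer et al., 2002, Appendix A.) Let $K$ arms have independent Bernoulli rewards of mean $1/2$, except for a uniformly random good arm of mean $1/2+\delta$. In $N$ rounds, any player pulls the good arm at most $N/K+\frac N2\sqrt{-(N/K)\ln(1-4\delta^2)}$ times in expectation. For $K\ge8$ and $\delta=\frac14\min\{1,\sqrt{K/N}\}$, this is at most $N/2$.
* **(F3)** (Beneš, 1965; Leighton, 1992, Sec. 3.2.) The Beneš network consists of two butterflies placed back to back. It has $2r+1$ columns of $2^r$ vertices, and each vertex outside the last column has two successors. Every bijection from inputs to outputs can be routed along vertex-disjoint paths.

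**Theorem 5.** *There are universal constants $c,n_0>0$ such that the following holds. Let $n\ge n_0$, $A\ge2$, $6\log_2n\le d\le n$ and $1\le L\le n$, and let $\mathcal I$ be any segmentation. There is a strongly connected DMDP with at most $n$ states and $A$ actions, satisfying Assumption 1, on which every agent has*
$$\mathbb E\,\mathrm{Regret}(\mathcal I)\ge\frac{c}{\log^2(nT)}\sum_{I\in\mathcal I}\varphi(|I|)$$
*for some reward sequence. The agent may know $\mathcal I$.*

*Proof.* We have $\varphi\le\varphi'+\varphi''$, where
$$\varphi'(\ell)=\min\{\ell,(dn)^{1/3}\ell^{2/3}\},\qquad\varphi''(\ell)=\min\{\ell,\sqrt{nAL\ell}\}.$$
It suffices to give one DMDP for each term. We draw the rewards independently on each segment. It then suffices to bound the expected regret on one segment of length $\ell$, from an arbitrary starting state. Rewards that we do not specify are zero.

*The first term.* Let $q=\lfloor d/8\rfloor$, and let $K=2^r\in(n/8,n/4]$. Take a directed path of $2q$ states leading to the root of a binary tree of depth $r$. Call the $K$ bottom states of the tree *sites*. Each site has $A-1$ self-loops and one edge to the start of the path. At other states, spare actions duplicate existing edges. There are at most $n$ states. Assumption 1 holds because the agent can wait at a site and $4q+2r+1\le d$. Moving between sites takes more than $2q$ rounds.

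If $\ell<Kq$, give reward $1$ to the self-loops of a uniformly random site. The agent can try at most $1+K/2$ sites, so its expected regret is at least $\ell/4$.

If $\ell\ge Kq$, form $N=\lfloor\ell/q\rfloor$ groups of $q$ rounds. In group $j$, give the self-loops of site $i$ the reward $1-y_j(i)/2$, with $y$ from (F1). In each group the agent uses the self-loops of at most one site. Define a bandit player whose arm $i_j$ is that site. If there is no such site, call the group *empty* and let the player repeat its previous arm (arm 1 if $j=1$).

The agent earns at most $q(1-y_j(i_j)/2)$ in group $j$, and at least $q/2$ less than this if the group is empty. Every switch after the first round comes right after an empty group. By (F1), the expected regret is at least
$$\frac q2\Big(\frac{K^{1/3}N^{2/3}}{100\log_2N}-1\Big)=\Omega\Big(\frac{(dn)^{1/3}\ell^{2/3}}{\log T}\Big),$$
provided $n_0$ is large enough.

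*The second term.* If $L<2\log_2n$, use the same DMDP and apply (F2) to its $K(A-1)$ self-loops, with $N=\ell$. The expected regret is at least $\delta\ell/2=\Omega(\varphi''(\ell)/\sqrt{\log n})$.

If $L\ge2\log_2n$, take the largest $r$ with $2r2^r\le n$, and identify the outputs of the Beneš network with its inputs. Replace each edge by $\lfloor A/2\rfloor$ labelled copies. A spare action duplicates an edge and is never rewarded. The graph has period $2r$. One pass connects any two inputs, so Assumption 1 holds because $d\ge6r$. An *arm* is a pair consisting of an input and a label, and its reward is paid on both edges with that label leaving that input. There are $K=2^r\lfloor A/2\rfloor=\Omega(nA/\log n)$ arms.

If $\ell<2r$, give reward $1$ on the first round to a uniformly random state of the current column. Every state lies on a closed path of length $2r\le L$, so the expected regret is at least $1/2\ge\ell/(4r)$.

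Otherwise, put
$$\kappa=\min\{\lfloor L/2r\rfloor,\ 2^r/4,\ \lfloor\ell/2r\rfloor\},\qquad N=\lfloor\ell/(2r\kappa)\rfloor .$$
Assign the first $\kappa N$ visits to the input column, cyclically, to $\kappa$ independent copies of (F2). The agent's expected reward is at most $\kappa N(1/2+\delta/2)$.

The good input of a given copy differs from those of all other copies with probability at least $3/4$. Choose distinct inputs $v_1,\dots,v_\kappa$, using the good input for each copy where this happens. By (F3), the routes $v_1\to v_2\to\dots\to v_\kappa\to v_1$ can be chosen to form a simple closed path of length $2r\kappa\le L$. A deterministic policy that follows it with the good labels, starting in the right phase, earns at least $\kappa N(1/2+3\delta/4)$ in expectation. The expected regret is therefore at least
$$\kappa N\delta/4=\tfrac1{16}\min\{\kappa N,\ \kappa\sqrt{KN}\}.$$
We have $\kappa N\ge\ell/(4r)$. If $\kappa=\lfloor\ell/2r\rfloor$, then $N=1$ and the minimum equals $\kappa N$. Otherwise $\kappa=\Omega(L/\log n)$. In both cases the regret is $\Omega(\varphi''(\ell)/\log^{3/2}n)$. $\square$

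## 6 DISCUSSION

In an adversarial DMDP with bandit feedback, one efficient algorithm can compete with every sequence of deterministic policies, at a price of $\tilde O(\varphi(|I|))$ for each segment $I$. In the range covered by Theorem 5, knowing the segmentation in advance improves the worst-case regret by at most logarithmic factors.

Several questions remain. We have not optimized the ninth power of the logarithm, and for a single segment Algorithm 1 needs only the first power. The lower bound covers $d\le n$, while $d$ can be of order $n^2$. What is the right dependence on $d$ in that range? Caravan still takes $L$ as an input. Can each segment be charged only for the length of its own cycle? Finally, Algorithm 1 samples a whole walk in advance, which relies on deterministic transitions. Does an analogue of Theorem 2 hold when the transitions are stochastic?

## A CONCENTRATION INEQUALITIES

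We record the standard inequalities used above.

**Lemma 6.** *Let $U_1,\dots,U_m$ be adapted to a filtration, and let $\mathbb E_i$ denote expectation given the past before step $i$. Under its hypothesis, each conclusion below holds with probability at least $1-e^{-\Lambda}$.*

*(a) If $\mathbb E_ie^{U_i}\le1$, then $\sum_iU_i\le\Lambda$.*

*(b) If $U_i\in[0,1]$ and $\mathbb E_iU_i\le\nu_i$ for constants $\nu_i$, then $\sum_iU_i\le2\sum_i\nu_i+\Lambda$.*

*(c) If $|U_i|\le b$ and $\mathbb E_iU_i=0$, then $\sum_iU_i\le b\sqrt{2\Lambda m}$.*

*Proof.* In (a), $\mathbb E\exp(\sum_iU_i)\le1$, so Markov's inequality applies. In (b), $e^y\le1+2y$ on $[0,1]$, so (a) applies to $U_i-2\nu_i$. In (c), Hoeffding's lemma shows that (a) applies to $\lambda U_i-\lambda^2b^2/2$, and we take $\lambda=\sqrt{2\Lambda/m}/b$. $\square$
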